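# A square root law for lifting incomplete set inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Louveaux and Weismantel describe the valid lifting coefficients of an incomplete set inequality for two mixed knapsacks by linear constraints indexed by subsets of the $n$ items outside its support. We study how far this description can be shortened. For fixed $k$, the worst-case number of irredundant constraints that come from $k$-element subsets is $\Theta(n^{\lceil k/2\rceil})$. If $k\to\infty$ and $k\le\sqrt n/\log n$, it is $\binom nk^{1/2+o(1)}$. In our examples the binary polytope has a single nontrivial facet, whose liftings give a number of facets of the mixed hull of the same order.

Further knapsacks do not raise the exponent $1/2$. For any fixed number of rows, up to a factor polynomial in the encoding length, at most $\binom nk^{1/2}$ constraints from $k$-element subsets and at most $2^{n/2}$ constraints overall are irredundant. The proof uses the Borsuk–Ulam theorem.

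## 1 Introduction

When several variables are lifted simultaneously into an inequality, their admissible coefficients form a polyhedron, see Zemel [14]. For the knapsack with one continuous variable studied by Marchand and Wolsey [10], lifting that variable amounts to finding a single number. Louveaux and Weismantel [9] introduced incomplete set inequalities for the intersection of two knapsacks and lifted one continuous variable per row. Their description of the lifting polyhedron [9, Theorem 4] ranges over subsets of items. Already in their small example some of its constraints are redundant, and we ask how many are needed.

We know of no earlier bounds for this polyhedron. The closest results concern planar convex hulls. Carstensen [5] showed that a parametric knapsack problem can have superpolynomially many breakpoints; see [11] for a survey of parametric problems. Kortenkamp et al. [8] used points on a parabola to obtain exponentially large planar projections of general 0/1 polytopes. Bernholt, Eisenbrand and Hofmeister [3] proved that the points of a planar sum set $A+B$ lying in a halfplane have a convex hull with $O(|A|+|B|)$ vertices. Our upper bound for two rows combines a variant of this last result with the splitting of items of Horowitz and Sahni [6]. The main contributions are the examples that match this bound and its extension to more rows, where the planar argument fails.

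We work with $m\ge2$ rows. Given $w_0\in\mathbb Z^m$ and columns $w_i\in\mathbb Z^m$, $i\in N$, let

$$X=\Big\{(x,s)\in\{0,1\}^N\times\mathbb R^m_+:\ \sum_{i\in N}w_ix_i\le w_0+s\Big\},\qquad X^r=\{x:(x,0)\in X\}.$$

For $m=2$ we write $w_i=(a_i,b_i)$. We fix disjoint sets $I,I^C\subseteq N$ such that

$$\sum_{i\in I}x_i-\sum_{i\in I^C}x_i\le |I|-1 \tag{1}$$

is valid for $X^r$. The incomplete set inequalities of [9] have this form, with $a(I)\le a_0$ and $b(I)>b_0$. The *lifting polyhedron* $\Pi$ consists of all $\lambda\in\mathbb R^m$ for which

$$\sum_{i\in I}x_i-\sum_{i\in I^C}x_i\le |I|-1+\lambda^Ts \tag{2}$$

is valid for $X$. Our coefficients have the opposite sign to those in [9].

The items in $M=N\setminus(I\cup I^C)=\{1,\dots,n\}$, $n\geq 1$, are called *free*. For $G\subseteq M$ we put

$$w(G)=\sum_{i\in G}w_i,\qquad p(G)=w(I)+w(G)-w_0,$$

and $p(G)^+$ denotes the componentwise positive part.

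Section 2 identifies the irredundant constraints of $\Pi$. Section 3 contains the examples, all of which have two rows. Section 4 proves the matching upper bound for two rows, and Section 5 treats any fixed number of rows. We prove that the exponent $1/2$ is sharp for subsets of size up to $\sqrt n/\log n$. We do not prove that the overall bound $2^{n/2}$ is attained.

## 2 The polyhedron of lifting coefficients

It is convenient to pass to the polyhedron

$$Q=\operatorname{conv}\{p(G)^+:G\subseteq M\}+\mathbb R^m_+ .$$

Since (1) is valid for $X^r$, we have $0\notin Q$. For two rows, the formula in the next statement is that of [9, Theorem 4].

**Observation 1** *We have*
$$\Pi=\{\lambda\ge0:\ \lambda^Tp(G)^+\ge1\text{ for all }G\subseteq M\}.$$
*Apart from sign constraints, the facets of $\Pi$ are given by $\lambda^Tq\ge 1$, where $q$ ranges over the vertices of $Q$.*

*Proof:* The condition $\lambda\ge0$ is necessary because $s$ can be increased. The left-hand side of (2) exceeds $|I|-1$ only when $x$ is the incidence vector of some $I\cup G$. It then equals $|I|$, and the smallest feasible $s$ is $p(G)^+$. This proves the formula.

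Given $\lambda\ge0$, the constraints of the vertices of $Q$ imply all others. Conversely, a vertex $q$ is the unique minimizer over $Q$ of some $\lambda>0$. After scaling to $\lambda^Tq=1$, the constraint of $q$ is the only tight one. $\square$

**Definition 1** We denote by $\nu$ the number of vertices of $Q$, and by $\nu_k$ the number of vertices of the form $p(G)^+$ with $|G|=k$.

The description in Observation 1 gives $\nu\le2^n$ and $\nu_k\le\binom nk$.

**Example 1** In [9, Example 5] we have $p(\emptyset)=(-7,7)$, and the free columns are $(6,-1)$, $(9,-3)$ and $(10,-5)$. Of the eight points $p(G)^+$, only $(0,6)$, $(3,2)$ and $(12,0)$ are vertices of $Q$. Thus $\nu=3$. The two bounded edges of $Q$ give the two lifted inequalities found there.

## 3 Two knapsacks with many lifted inequalities

We place many points $p(G)$ on a parabola and keep all the others above it. Since weights add up, this requires a square to be written as a sum of terms that each depend on one item.

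**Example 2** Let $y_1,y_2\in\{0,\dots,R-1\}$ and $y_3\in\{0,\dots,2R-2\}$, and put

$$\tau=y_1+Ry_2,\qquad \eta=(1-R)y_1^2+(R^2-R)y_2^2+Ry_3^2 .$$

The equation $y_1+y_2=y_3$ implies $\eta=\tau^2$. This is Karatsuba's identity. With one item for each value of each variable, $4R-1$ items produce $R^2$ points of the parabola.

**Definition 2** Let $Y_1,\dots,Y_k$ be finite sets. A function on $Y_1\times\dots\times Y_k$ is *separable* if it equals $\sum_jf_j(y_j)$ with integer-valued $f_j$. A *parabolic system* consists of finitely many separable equations, separable functions $\tau,\eta$, and an integer $T\ge1$, with the following properties.

(i) Every solution $y$ of the equations with $0\le\tau(y)\le T$ satisfies $\eta(y)\ge\tau(y)^2$.

(ii) The integers $0$ and $T$ are attained. Here $z\in\{0,\dots,T\}$ is *attained* if some solution has $(\tau,\eta)=(z,z^2)$.

The *size* of the system is $\sum_j|Y_j|$.

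The size can be increased at will by duplicating elements of $Y_1$.

**Lemma 1** *Suppose that a parabolic system with $k$ variables and size $n$ attains $Z$ integers. Then there is an instance with two rows, $n$ free items, $I=\{n+1,n+2\}$ and $I^C=\emptyset$ such that:*

*(a) $I$ is an incomplete set, and $a_i>0>b_i$ for every free item;*

*(b) $X^r=\{x\in\{0,1\}^{n+2}:x_{n+1}+x_{n+2}\le1\}$;*

*(c) $\nu=\nu_k\ge Z$;*

*(d) at least $Z-1$ facets of $\operatorname{conv}(X)$ are liftings of $x_{n+1}+x_{n+2}\le1$.*

*Proof:* The free items are the elements of the disjoint union of the $Y_j$. A separable function becomes the linear function $\sum_j\sum_{i\in Y_j}f_j(i)x_i$ on $\{0,1\}^n$. To the given equations we add $\sum_{i\in Y_j}x_i=1$ for every $j$, and finally $\sum_{i}x_i=k$. Write the resulting list as $E_1=\dots=E_l=0$, with $E_l=\sum_ix_i-k$.

We aggregate the equations in the classical way [4]. For a large integer $L$ let

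$$\tau'=\tau+\sum_{j=1}^lL^jE_j .$$

All coefficients of $\tau'$ are positive. If $x$ violates an equation, the last violated equation dominates and $\tau'(x)\notin[0,T]$. In particular $\tau'(0)<0$.

Let $H=\max\{|\eta(x)|:x\in\{0,1\}^n\}$, take an integer $K>T^2+2T+H$, and define

$$u=\eta+K\tau',\qquad v=\eta-K\tau'+KT-T^2 .$$

Let $a_i>0$ and $b_i<0$ be the coefficients of $x_i$ in $u$ and $v$. Both $r=-u(0)$ and $e=v(0)$ are positive. We complete the instance by

$$w_{n+1}=w_{n+2}=(a(M),e),\qquad w_0=(2a(M)+r,\ e).$$

Then $I$ is incomplete, with residue $r$ and excess $e$, which proves (a). Moreover $p(G)=(u(x),v(x))$ for the incidence vector $x$ of $G$.

Consider the curve

$$\gamma(z)=\big(z^2+Kz,\ z^2-Kz+KT-T^2\big),\qquad 0\le z\le T .$$

It lies in $\mathbb R^2_+\setminus\{0\}$ and joins the two axes. Three cases occur.

- If $\tau'(x)\ge T+1$, then $u(x)>T^2+KT$. Hence $p(G)^+\ge\gamma(T)$, and the two points differ.
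- If $\tau'(x)\le-1$, then $v(x)>KT-T^2$. Hence $p(G)^+\ge\gamma(0)$, and the two points differ.
- Otherwise $x$ satisfies all equations. Then $|G|=k$, and (i) gives $p(G)\ge\gamma(\tau(x))$.

In particular no point of $X^r$ has $x_{n+1}=x_{n+2}=1$. Every other binary point has weight at most $(2a(M),e)\le w_0$. This proves (b).

By (ii), the first two cases yield no vertex of $Q$, so $\nu=\nu_k$. If $z$ is attained, then $\gamma(z)\in Q$. The positive vector $(K-2z,K+2z)$ has inner product $2K(z'-z)^2+\text{const}$ with $\gamma(z')$. By the three cases, $\gamma(z)$ is its unique minimizer over $Q$. This proves (c).

Finally, $Q$ has at least $Z-1$ bounded edges. Each lies on its own line $\lambda^Tq=1$ with $\lambda\in\Pi$. By (b), inequality (2) is tight at $n+2$ affinely independent points of $X$ with $s=0$. The endpoints of the edge give two more tight points, whose $s$-parts are linearly independent. Since $\operatorname{conv}(X)$ has dimension $n+4$, this proves (d). $\square$

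We first generalize Example 2 by Toom's method of multiplying through interpolation [13].

**Theorem 1** *For every fixed $k\ge1$ and all large $n$, there is an instance as in Lemma 1 with $Z=\Omega(n^{\lceil k/2\rceil})$.*

*Proof:* A variable with a one-element domain can always be added, so we may assume $k=2l-1$. Let $R\ge2$ be an integer and $Y_j=\{0,1,\dots,lk^{l-1}R\}$ for $j=1,\dots,k$. The equations state that all $l$-th differences of the sequence $y_1,\dots,y_k$ vanish. Equivalently, $y_j=P(j)$ for a polynomial $P$ of degree less than $l$.

By Lagrange interpolation there are numbers $\theta_j$ such that $S(R)=\sum_{j=1}^k\theta_jS(j)$ for every polynomial $S$ of degree less than $k$. They are integers, because the nodes are consecutive integers. Put

$$\tau=\sum_j\theta_jy_j,\qquad \eta=\sum_j\theta_jy_j^2,\qquad T=R^l-1 .$$

Since $\deg P^2\le2l-2<k$, every solution has $\tau=P(R)$ and $\eta=P(R)^2$.

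Given $z\in\{0,\dots,T\}$, let the coefficients of $P$ be the digits of $z$ in base $R$. Then $P(j)\in Y_j$ for all $j$, so $z$ is attained. The system has size $O(R)$ and attains $R^l$ integers. $\square$

The constant in Theorem 1 deteriorates quickly with $k$. For growing $k$ we replace interpolation by the Chinese remainder theorem.

**Theorem 2** *For all large $n$ and all $k$ with $4\le k\le\sqrt n/\log n$, there is an instance as in Lemma 1 with*
$$Z\ge\Big(\frac n{5k}\Big)^{(k-3)/2}.$$

*Proof:* Let $l=k-3$ and $R=\lfloor n/k\rfloor-4$. By the prime number theorem, the interval $(R/2,R]$ contains distinct primes $\pi_1,\dots,\pi_l$. Let $W$ be their product. Denote by $e_j(z)$ the integer in $[0,W)$ that is congruent to $z$ modulo $\pi_j$ and to $0$ modulo the other primes.

The $k$ variables are

$$y_j\in\{0,\dots,\pi_j-1\}\ \ (j\le l),\qquad c_1,c_2\in\{0,\dots,l-1\},\qquad c_3\in\{0,\dots,2l-1\}.$$

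The size is at most $l(R+4)\le n$. Put

$$\tau=\sum_je_j(y_j)-Wc_1,\qquad\eta=\sum_je_j(y_j^2)-Wc_2,\qquad T=\big\lfloor\sqrt{W/2}\big\rfloor,$$

so that $\eta\equiv\tau^2\pmod W$. We impose the single equation

$$\sum_j\big\lceil 2l\,e_j(y_j^2)/W\big\rceil-2lc_2=c_3. \tag{3}$$

Its left-hand side lies in $[2l\eta/W,\ 2l\eta/W+l)$. Hence every solution has $\eta>-W/2$. If also $0\le\tau\le T$, then $\eta>\tau^2-W$, and the congruence gives $\eta\ge\tau^2$.

Given $z\in\{0,\dots,T\}$, take $y_j\equiv z\pmod{\pi_j}$. The two sums in $\tau$ and $\eta$ lie in $[0,lW)$, so $c_1,c_2$ can be chosen with $\tau=z$ and $\eta=z^2$. As $0\le\eta\le W/2$, some $c_3$ satisfies (3). The number of attained integers is therefore

$$T+1\ge\sqrt{W/2}\ge(R/4)^{l/2}\ge(n/5k)^{l/2}.\qquad\square$$

In both theorems, $L$ and $K$ can be chosen so that the encoding length of the instance is polynomial in $n$.

## 4 A matching bound for two knapsacks

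We now show that these examples are extremal. The next lemma is a version for a strip of the halfplane bound in [3]. We write $u(g)$ and $v(g)$ for the coordinates of $g\in\mathbb R^2$.

**Lemma 2** *Let $f$ be convex and piecewise linear on $[0,1]$. Let $A,B\subset\mathbb R^2$ be finite and nonempty, and suppose that $v\ge f(u)$ for all $(u,v)\in A+B$ with $0\le u<1$. Then $A+B$ contains at most $2(|A|+|B|-1)$ breakpoints $(u,f(u))$ with $0<u<1$.*

*Proof:* Represent each such breakpoint in one way as $g+h$, with $g\in A$ and $h\in B$. This defines the edges of a bipartite graph. Distinct neighbours of a node have distinct abscissas. Give the edge $gh$ the colour $\lfloor u(g)\rfloor+\lfloor u(h)\rfloor\in\{0,-1\}$. It suffices to show that each colour class is a forest.

Suppose there is a cycle of colour $0$. Let $g$ have the largest abscissa among its nodes in $A$. Let $h,h'$ be the neighbours of $g$ on the cycle, with $u(h)<u(h')$, and let $g'$ be the other neighbour of $h'$. Then $u(g')<u(g)$. The colours of $gh$, $gh'$ and $g'h'$ give $\lfloor u(g')\rfloor+\lfloor u(h)\rfloor=0$. Therefore

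$$0\le u(g'+h)\ <\ u(g+h),\ u(g'+h')\ <\ u(g+h')<1 .$$

The two middle abscissas belong to breakpoints and have the same sum as the outer ones. By convexity,

$$v(g+h)+v(g'+h')<f(u(g'+h))+f(u(g+h'))\le v(g'+h)+v(g+h').$$

The first and last expressions are equal, a contradiction.

For colour $-1$, choose $g$ with the smallest abscissa and $u(h)>u(h')$. The two outer points exchange roles, and $\lfloor u(g')\rfloor+\lfloor u(h)\rfloor=-1$ ensures $u(g'+h)<1$. The same contradiction follows. $\square$

**Theorem 3** *Every instance with two rows satisfies*
$$\nu<5\cdot2^{n/2}\qquad\text{and}\qquad \nu_k\le4(k+1)\binom n{\lceil k/2\rceil}\quad(1\le k\le n).$$

*Proof:* We may assume $\nu\ge3$. Let $u_1<\dots<u_\nu$ be the abscissas of the vertices of $Q$, and let $f$ describe the lower boundary of $Q$ on $[u_1,u_\nu]$. If $p(G)=(u,v)$ with $u_1\le u<u_\nu$, then $v^+\ge f(u)>0$, so $v\ge f(u)$. Likewise, $p(G)=p(G)^+$ whenever $p(G)^+$ is one of the $\nu-2$ inner vertices. After an affine change of the abscissa, Lemma 2 applies to every sum set contained in $\{p(G):G\subseteq M\}$.

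Split $M$ into parts $M_1,M_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. With $A=\{p(G):G\subseteq M_1\}$ and $B=\{w(G):G\subseteq M_2\}$ we obtain

$$\nu\le2\big(2^{\lfloor n/2\rfloor}+2^{\lceil n/2\rceil}\big)<5\cdot2^{n/2}.$$

For the second bound, fix a representing $k$-set for each inner vertex counted by $\nu_k$. Assign each item independently and uniformly to $M_1$ or $M_2$. A given $k$-set has exactly $\lceil k/2\rceil$ items in $M_1$ with probability at least $1/(k+1)$. Hence some partition splits at least $(\nu_k-2)/(k+1)$ of the fixed sets in this way. Restrict $A$ to sets of size $\lceil k/2\rceil$ and $B$ to sets of size $\lfloor k/2\rfloor$. Lemma 2 gives

$$\frac{\nu_k-2}{k+1}\le4\binom n{\lceil k/2\rceil}-2.\qquad\square$$

Since $\log\binom nk=(1+o(1))\,k\log(n/k)$ when $n/k\to\infty$, Theorems 1–3 combine as follows.

**Corollary 1** *Over all instances with two rows and $n$ free items, the maximum of $\nu_k$ is $\Theta(n^{\lceil k/2\rceil})$ for fixed $k\ge 1$. It is $\binom nk^{1/2+o(1)}$ if $k\to\infty$ and $k\le\sqrt n/\log n$.*

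## 5 Extension to several knapsacks

For three rows, Lemma 2 has no analogue.

**Example 3** Let $A=\{(i,0,i^2):1\le i\le R\}$ and $B=\{(0,j,j^2):1\le j\le R\}$. All $R^2$ points of $A+B$ are vertices of its lower convex hull.

A fixed split of the items therefore saves nothing by itself. We let the split depend on the vertex, and choose it so that either part almost determines the vertex.

**Theorem 4** *For every $m\ge2$ there is a constant $c_m$ with the following property. Suppose the entries of the free columns have absolute value at most $\Delta\ge1$, and let $\ell=n\log_2(2n\Delta)$. Then*
$$\nu_k\le c_m\,\ell^{\,m^3}\binom nk^{1/2}\quad(0\le k\le n)\qquad\text{and}\qquad\nu\le c_m\,\ell^{\,m^3}\,2^{n/2}.$$

The proof needs two lemmas. Throughout this section, $\bar A=M\setminus A$, $d=m-1$ and $D=d(d+1)/2$. Constants in $O(\cdot)$ depend only on $m$.

The first lemma removes the positive parts. It is the decomposition used in range searching, see [2].

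**Lemma 3** *For each $A\subseteq M$, the pairs $(G',G'')$ with $G'\subseteq A$ and $G''\subseteq\bar A$ can be partitioned into rectangles $\mathcal R\times\mathcal R'$ on which the set $\{j:p_j(G'\cup G'')>0\}$ is constant. Each $G'$ and each $G''$ occurs in at most $(n+1)^m$ rectangles.*

*Proof:* Fix a row $j$. Sort the at most $2^{n+1}$ numbers $w(G')_j$ and $-p_j(G'')$ increasingly, putting those of the first kind first in case of ties. Write their positions as distinct strings of $n+1$ bits. Then $p_j(G'\cup G'')>0$ exactly when $G'$ comes after $G''$.

Group the pairs by the longest common prefix of their strings and by the next bit of the string of $G'$. Each group is a rectangle on which this comparison has constant outcome. Each set occurs in at most $n+1$ groups. Take the common refinement over the $m$ rows. $\square$

Next we define a small family of splits, using the parametrization known from necklace bisection [1]. Let

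$$\mathcal S=\Big\{y\in\mathbb R^{D+1}:\sum_j|y_j|=n\Big\}.$$

For $y\in\mathcal S$, cut $[0,n]$ into consecutive pieces of lengths $|y_1|,\dots,|y_{D+1}|$. Let $z_i(y)$ be the length of the part of $[i-1,i]$ covered by pieces with $y_j>0$. For $A\subseteq M$ put

$$\mu_A(y)=\Big(\min_{i\in A}z_i(y)-\max_{i\notin A}z_i(y)\Big)^+,$$

where $\min\emptyset=1$ and $\max\emptyset=0$. This is the probability that $\{i:z_i(y)>\theta\}=A$ for uniform $\theta\in[0,1]$. The functions $\mu_A$ are continuous and sum to one. Since $z_i(-y)=1-z_i(y)$, they satisfy $\mu_{\bar A}(-y)=\mu_A(y)$.

At most $D$ of the numbers $z_i(y)$ are fractional. Hence

$$\mathcal A(y)=\{A:\mu_A(y)>0\}$$

is a chain of at most $D+1$ sets. Its smallest member is $A_0(y)=\{i:z_i(y)=1\}$, and its largest member has at most $D$ further items. Only $O(n^D)$ different chains occur. Indeed, once we fix the signs and a unit interval containing each cut point, only the membership of at most $D$ items remains open.

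Identify the affine hull of the simplex $\Lambda=\{\lambda\in\mathbb R^m_+:\sum_j\lambda_j=1\}$ isometrically with $\mathbb R^d$, and let $\mathbb B$ be the unit ball there. Suppose we are given convex bodies $C_A\subseteq\Lambda$, one for each $A\subseteq M$, that contain a common ball of radius $\rho\in(0,1]$. Put

$$\varepsilon_A(y)=2\big(1-(D+1)\mu_A(y)\big)^+ .$$

Let $\varepsilon'_A(y)$ be the smallest number among $\rho,2\rho,4\rho,\dots$ that is at least $\varepsilon_A(y)$. Define

$$K'(y)=\Lambda\cap\bigcap_{A\in\mathcal A(y)}\big(C_A+\varepsilon'_A(y)\mathbb B\big),\qquad\Omega(y)=K'(y)+m\big(K'(y)-K'(y)\big). \tag{4}$$

The region $\Omega(y)$ involves only the bodies indexed by the chain. The next lemma says that, for a suitable $y$, it locates a body indexed by a complementary set.

**Lemma 4** *There is $y^*\in\mathcal S$ such that, for each $y\in\{y^*,-y^*\}$, some $A\in\mathcal A(y)$ satisfies*
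$$\operatorname{vol}\big(C_{\bar A}\cap\Omega(y)\big)\ge(5m^2)^{-d}\operatorname{vol}\Omega(y). \tag{5}$$

*Proof:* We use two known results.

- By the Borsuk–Ulam theorem, every continuous odd map $\mathcal S\to\mathbb R^D$ has a zero.
- By [7, Theorem 4.1], if the uniform distribution on a convex body $K\subset\mathbb R^d$ has mean $c$ and covariance matrix $\Sigma$, then $c+E\subseteq K\subseteq c+(d+1)E$ for the ellipsoid $E=\Sigma^{1/2}\mathbb B$.

Move the origin to the centre of the common ball, and let

$$K(y)=\Lambda\cap\bigcap_{A\subseteq M}\big(C_A+\varepsilon_A(y)\mathbb B\big).$$

The terms with $A\notin\mathcal A(y)$ can be omitted, since then $\varepsilon_A(y)=2$ exceeds the diameter of $\Lambda$. From $\varepsilon_A\le\varepsilon'_A\le2\varepsilon_A+\rho$ and $\rho\mathbb B\subseteq C_A$ we obtain

$$K(y)\subseteq K'(y)\subseteq2K(y). \tag{6}$$

Similarly, if $|\varepsilon_A(y)-\varepsilon_A(\tilde y)|\le\delta\rho$ for all $A$, then $K(\tilde y)\subseteq(1+\delta)K(y)$ and conversely. Thus the covariance matrix $\Sigma(y)$ of $K(y)$ is continuous in $y$.

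Symmetric $d\times d$ matrices form a space of dimension $D$. The odd map $\Sigma(y)-\Sigma(-y)$ therefore has a zero $y^*$.

Let $y=\pm y^*$. Both $K(y)$ and $K(-y)$ lie between translates of $E$ and $mE$, for the same ellipsoid $E$. Choose $A$ with $\mu_A(y)\ge1/(D+1)$. Then $\varepsilon_{\bar A}(-y)=0$, so $K(-y)\subseteq C_{\bar A}$. Moreover $K(-y)$ and $K'(y)$ contain the origin, and $2E\subseteq K'(y)-K'(y)$. Hence

$$K(-y)\subseteq2mE\subseteq\Omega(y).$$

The left-hand side of (5) is therefore at least $\operatorname{vol}E$. By (6), $\Omega(y)$ lies in a translate of $(2m+4m^2)E\subseteq5m^2E$. This proves (5). $\square$

*Proof of Theorem 4:* The bounds for $k=0$ and $k=n$ are trivial, so let $0<k<n$. For each unordered pair $\{A,\bar A\}$ fix a partition as in Lemma 3. We encode a vertex $q=p(G)^+$ with $|G|=k$ and count the possible codes.

*Cells.* Let $J=\{j:p_j(G)>0\}$. A subscript $J$ means that the coordinates outside $J$ are set to zero. For a family $\mathcal R$ of sets, the *cell* of $H\in\mathcal R$ is

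$$\{\lambda\in\Lambda:\ \lambda^Tw(H)_J\le\lambda^Tw(H')_J\text{ for all }H'\in\mathcal R\}.$$

Within one family, cells belonging to different vectors $w(H)_J$ overlap in volume zero.

Let $\mathcal R_A\times\mathcal R_{\bar A}$ be the rectangle containing $(G\cap A,G\cap\bar A)$, and let $C_A$ be the cell of $G\cap A$ in $\mathcal R_A$. For $H\in\mathcal R_A$, Lemma 3 gives

$$q+w(H)_J-w(G\cap A)_J=p\big(H\cup(G\cap\bar A)\big)^+\in Q .$$

Consequently every $C_A$ contains the polytope $C$ of all $\lambda\in\Lambda$ that are minimized over $Q$ at $q$.

As $q$ is a vertex, $C$ has dimension $d$. It is defined by constraints with integer coefficients of absolute value at most $n\Delta$. By Cramer's rule, it contains a simplex of volume at least $(2n\Delta)^{-O(1)}$. Since its diameter is bounded, it contains a ball of radius $\rho=(2n\Delta)^{-c}$, where $c$ depends only on $m$. We apply Lemma 4 with this $\rho$.

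*Choosing a side.* Let $\pi=k/n$, and put

$$\omega(A)=\pi^{|G\cap A|}(1-\pi)^{|A\setminus G|}.$$

This is the probability of obtaining $G\cap A$ when each item of $A$ is selected independently with probability $\pi$. Since $k$ is a mode of the binomial distribution with parameters $n$ and $\pi$,

$$\omega(M)\ge\Big((n+1)\binom nk\Big)^{-1}.$$

The sets $A_0(y^*)$ and $A_0(-y^*)$ are disjoint, so the product of their $\omega$-values is at least $\omega(M)$. Choose $y=\pm y^*$ with $\omega(A_0(y))\ge\omega(M)^{1/2}$. A given set has at most $\big((n+1)\binom nk\big)^{1/2}$ subsets whose probability is this large.

*The code.* We record the following data, in this order.

| Data | Number of possibilities |
|---|---|
| the chain $\mathcal A(y)$ | $O(n^D)$ |
| $G\cap A_0(y)$ | $\big((n+1)\binom nk\big)^{1/2}$ |
| the rest of $G$ within the largest set of the chain | $2^D$ |
| the rectangle for each $A\in\mathcal A(y)$ | $(n+1)^{m(D+1)}$ |
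| $\varepsilon'_A(y)$ for each $A\in\mathcal A(y)$ | $O\big(\log^{D+1}(2n\Delta)\big)$ |
| a set $A^*\in\mathcal A(y)$ satisfying (5) | $D+1$ |

These data determine $J$ and the cells $C_A$ for $A\in\mathcal A(y)$. By (4) they determine $\Omega(y)$. They also determine the family $\mathcal R_{B}$, where $B=M\setminus A^*$.

Among the vectors $w(H)_J$ with $H\in\mathcal R_B$, at most $(5m^2)^d$ have a cell that covers at least a fraction $(5m^2)^{-d}$ of $\Omega(y)$. By (5), $w(G\cap B)_J$ is one of them. Since

$$q=p(G\cap A^*)_J+w(G\cap B)_J ,$$

at most $(5m^2)^d$ vertices share a code. Therefore

$$\nu_k=O\Big(n^{D+m(D+1)+1/2}\,\log^{D+1}(2n\Delta)\Big)\binom nk^{1/2}.$$

By the Cauchy–Schwarz inequality, $\sum_k\binom nk^{1/2}\le\sqrt{n+1}\,2^{n/2}$. Both claims now follow from $D+m(D+1)+1=(m+1)(D+1)\le m^3$. $\square$

Adding zero rows to the instances of Theorem 2 shows that the exponent $1/2$ of $\binom nk$ cannot be lowered for any $m\ge2$.

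The degree of the polynomial factor must grow at least linearly with $m$. To see this, stack $l$ instances of Theorem 1 with fixed odd parameters $k_1,\dots,k_l$, on disjoint sets of $n/l$ free items and with a common set $I$. The resulting $Q$ is the product of the $l$ polyhedra. With $m=2l$ and $k=\sum_jk_j$, this gives $\nu_k=\Omega(n^{k/2+m/4})$.

The proof of Theorem 4 uses only that $p(G)=p(\emptyset)+w(G)$ with integer data. It therefore also applies to multiobjective knapsack problems.

**Corollary 2** *Consider a binary program in $n$ variables with $l\ge1$ linear objectives $Cx$ and $m-l\ge1$ linear constraints. Suppose that the data are integral and that the coefficients of the variables have absolute value at most $\Delta\ge1$. Then $\operatorname{conv}\{Cx:x\text{ feasible}\}+\mathbb R^l_+$ has at most $c_m\ell^{\,m^3}2^{n/2}$ vertices.*

*Proof:* Let the first $l$ coordinates of $p$ be the objectives, shifted by integers so that they are positive on $\{0,1\}^n$. Let the others be the left-hand sides of the constraints minus their right-hand sides. The polyhedron in question is a translate of the face of $Q$ on which the last $m-l$ coordinates vanish. $\square$

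Whether $\nu$ can reach $2^{(1/2-o(1))n}$ for fixed $m$ remains open. Lemma 1 does rule out a bound of the form $2^{n^{1-\delta}}$ with $\delta>0$. A gate $z=\mathrm{NAND}(x,y)$ is expressed by $x+y+2z-z'=2$ with a binary $z'$. The multiplication circuits of size $t^{1+o(1)}$ for $t$-bit integers [12] thus give parabolic systems of size $t^{1+o(1)}$ that attain $2^t$ integers.
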